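\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\TL}{\mathrm{TeamLTL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Nx}{\mathsf{N}}
\newcommand{\Clor}{\mathop{\ovee}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Tr}{\mathrm{Traces}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Tools}{\mathrm{Tools}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Ne}{\mathrm{Ne}}
\newcommand{\same}{\mathit{same}}
\newcommand{\sub}{\mathit{sub}}
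\newcommand{\wf}{\mathit{wf}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\hook}{\hookrightarrow}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXPSPACE}{\mathrm{EXPSPACE}}
\newcommand{\TOWER}{\mathrm{TOWER(poly)}}

\title{Asynchronous TeamLTL with Boolean Disjunction\\ under Multiset Semantics:\\ The Complexity of Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of model checking asynchronous $\TL$ with the Boolean disjunction under strict (multiset) semantics. Kontinen, Sandstr\"om and Virtema proved $\PSPACE$-completeness for left-flat formulae, in which the Boolean disjunction occurs neither below $\G$ nor on the left of $\U$, and asked what happens without this restriction. We show that the problem is $k$-$\EXPSPACE$-complete when these positions may be nested $k$ times around a Boolean disjunction, and $\TOWER$-complete in general. No Boolean negation is needed for the lower bounds. Under the same semantics we obtain $\TOWER$-completeness for the extension by dependence atoms, and for the extension by any finite set of satisfiable downward closed generalised atoms that are not all flat. The upper bounds come from a normal form in which all but boundedly many traces of a team are governed by a single LTL-formula.
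\end{abstract}

\section{Introduction}

A specification in linear temporal logic (LTL) \cite{Pnueli} constrains each execution of a system separately. Requirements that compare executions, such as those arising in information flow security, are known as \emph{hyperproperties} \cite{CS10}. They can be specified by adding trace quantifiers to LTL, as in HyperLTL \cite{HyperLTL}, or by evaluating formulae on whole collections of traces, called \emph{teams}.

The second approach was initiated for LTL by Krebs et al.\ \cite{KMVZ18}. In their synchronous semantics all traces of a team advance together, and in their asynchronous semantics each trace has its own clock. Plain asynchronous $\TL$ only says that every trace satisfies an LTL-formula. It starts to relate traces once we add the Boolean disjunction $\ovee$ or dependence atoms. For instance, $\G\,\dep(i,o)$ says that, however the executions are scheduled, any two of them that currently agree on the input $i$ also agree on the output $o$. Krebs et al.\ showed that model checking with dependence atoms is NEXPTIME-hard.

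Much of the subsequent work found undecidability. L\"uck \cite{Luck20} proved that synchronous $\TL$ with Boolean negation is as hard as third-order arithmetic. Virtema et al.\ \cite{VHFKY21} showed that inclusion atoms and $\ovee$ already make synchronous model checking undecidable, and Gutsfeld et al.\ \cite{GMOV22} obtained undecidability for logics that quantify over schedules. Positive results for the asynchronous logic are due to Kontinen, Sandstr\"om and Virtema \cite{KSV}. They distinguished the original \emph{strict} semantics, based on multisets, from a new \emph{lax} semantics, based on sets, which they later related to one-variable HyperLTL \cite{KSV24}. By their complexity theorem \cite[Theorem~17]{KSV}, model checking $\TL(\ovee)$ is $\PSPACE$-complete under lax semantics. Under strict semantics the theorem covers only the \emph{left-flat} formulae, in which $\ovee$ occurs neither below $\G$ nor on the left of $\U$. The complexity of the whole logic under strict semantics is one of their open questions. To our knowledge, neither this problem nor its counterpart for dependence atoms had been shown decidable in the literature.

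\medskip\noindent\textbf{Our contribution.}
We remove the restriction to left-flat formulae and determine the exact cost of doing so. The \emph{left depth} of a formula counts how often the positions forbidden by left flatness are nested around an occurrence of $\ovee$. Under strict semantics, model checking formulae of left depth at most $k$ is $k$-$\EXPSPACE$-complete. The case $k=0$ is the result of \cite{KSV}. With unbounded left depth the problem is $\TOWER$-complete, both for $\ovee$ and for dependence atoms (Theorem~\ref{thm:main}). Thus the two semantics of the negation-free logic $\TL(\ovee)$ are separated by a non-elementary gap. We also classify all finite sets of satisfiable downward closed generalised atoms (Theorem~\ref{thm:atoms}). Table~\ref{tab} compares the old and the new bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}\toprule
Logic & Earlier results & This paper\\\midrule
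$\TL(\ovee)$, left depth $0$ & $\PSPACE$ \cite{KSV} & \\
$\TL(\ovee)$, left depth $\le k$, $k\geq1$ & $\PSPACE$-hard & $k$-$\EXPSPACE$\\
$\TL(\ovee)$ & $\PSPACE$-hard & $\TOWER$\\
$\TL(\dep)$ & NEXPTIME-hard \cite{KMVZ18} & $\TOWER$\\\bottomrule
\end{tabular}
\caption{Model checking under strict asynchronous semantics. Entries not marked as hardness results state completeness.}
\label{tab}
\end{table}

Our upper bounds extend the $\ovee$-disjunctive normal form of \cite{KSV} to strict semantics. The lower bounds use the nested counters of Stockmeyer \cite{Stockmeyer}, familiar from the lower bounds for quantified LTL \cite{SVW87} and HyperLTL \cite{FRS15}. In team semantics, L\"uck \cite{Luck19} proved $\TOWER$-hardness for modal team logic, relying on Boolean negation. Our formulae are downward closed, so they cannot demand that a counter exists. Instead they allow all incorrect counters to be discarded. Exactly one copy of each required counter survives, and it is then used to detect errors in exponentially longer counters. Two of our gadgets, an until that acts as a universal quantifier and a pair of traces that a split must separate, have precursors in the hardness proof for synchronous path checking in \cite{KMVZ18}.

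\section{Preliminaries}

A \emph{trace} is an infinite sequence $t$ of sets of atomic propositions, and $t[i,\infty]$ is its suffix from position $i$. The formulae of $\TL(\ovee)$ are given by
\[
\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\ovee\varphi\mid\X\varphi\mid\G\varphi\mid\varphi\U\varphi .
\]
Those without $\ovee$ are \emph{LTL-formulae}, and have their usual meaning on single traces. We use $\top$, $\bot$ and $\F\alpha:=\top\U\alpha$ as usual, and $|\varphi|$ is the size of the syntax tree of $\varphi$. For convenience we let LTL-formulae be closed under classical negation $\neg$, and use $\to$ and $\leftrightarrow$ between them. Our upper bounds cover this liberal syntax, and our lower bounds also hold in negation normal form (see Appendix~\ref{app}).

A \emph{multiteam} is an indexed family $T=(t_i)_{i\in I}$ of traces, its \emph{members}. Members with different indices are different even if they are equal as traces. We write $\uplus$ for disjoint union. For $f\colon I\to\mathbb N$ let $T[f,\infty]:=(t_i[f(i),\infty])_{i\in I}$. A set of traces is regarded as a multiteam with one copy of each element.

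\begin{definition}[Strict asynchronous semantics, {\cite[Definition~1]{KSV}}]
A multiteam $T$ satisfies a proposition or a negated LTL-formula if all its members do. Furthermore,
\begin{align*}
T&\models\varphi\wedge\psi &&\text{iff}&& T\models\varphi\text{ and }T\models\psi,\\
T&\models\varphi\ovee\psi &&\text{iff}&& T\models\varphi\text{ or }T\models\psi,\\
T&\models\varphi\vee\psi &&\text{iff}&& T=T_1\uplus T_2\text{ for some }T_1\models\varphi\text{ and }T_2\models\psi,\\
T&\models\X\varphi &&\text{iff}&& T[1,\infty]\models\varphi,\\
T&\models\G\varphi &&\text{iff}&& T[f,\infty]\models\varphi\text{ for all }f,\\
T&\models\varphi\U\psi &&\text{iff}&& \text{for some $f$, }T[f,\infty]\models\psi\text{ and }T'[f',\infty]\models\varphi\text{ for all }f'<f.
\end{align*}
Here $T'$ consists of the members with $f(i)\neq0$, and $f'<f$ means that $f'(i)<f(i)$ for each of them. We call the multiteams $T'[f',\infty]$ \emph{intermediate}.
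\end{definition}

This is the only semantics used below. The \emph{dependence atom} $\dep(\alpha_1,\dots,\alpha_a,\beta)$, with LTL-formulae as arguments, holds in $T$ if any two members that agree on the truth values of $\alpha_1,\dots,\alpha_a$ also agree on that of $\beta$. The logic $\TL(\dep)$ has these atoms in place of $\ovee$. For $r\in\{0,1\}^a$ let $\bar\alpha^r$ be the LTL-formula stating that $\alpha_1,\dots,\alpha_a$ have the truth values $r$. Then
\begin{equation}\label{eq:dep}
\dep(\alpha_1,\dots,\alpha_a,\beta)\equiv\bigvee_{r\in\{0,1\}^a}\big(\bar\alpha^r\wedge(\beta\ovee\neg\beta)\big),
\qquad\text{and in particular}\quad\dep(b)\equiv b\ovee\neg b .
\end{equation}

We use three standard facts \cite{KMVZ18,KSV}, each proved by a direct induction. Every formula holds in the empty multiteam. Every formula is \emph{downward closed}, that is, it stays true when members are deleted. Every LTL-formula is \emph{flat}, that is, it holds in $T$ iff each member of $T$ satisfies it classically. Hence, for an LTL-formula $\alpha$, the familiar abbreviation
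\[
\alpha\hook\varphi:=\neg\alpha\vee\varphi
\]
(see, e.g., \cite{Luck19}) says that $\varphi$ holds in the multiteam of those members that satisfy $\alpha$.

\begin{definition}
In $\G\psi$ and in $\psi\U\theta$ we call $\psi$ a \emph{left argument}. The \emph{left depth} of a formula is the largest number of nested left arguments that contain one and the same occurrence of $\ovee$ or of a dependence atom. It is $0$ if there is no such occurrence.
\end{definition}

The left-flat formulae of \cite{KSV} are the $\TL(\ovee)$-formulae of left depth $0$.

Let $\exp_0(n):=n$ and $\exp_{k+1}(n):=2^{\exp_k(n)}$. The class $k$-$\EXPSPACE$ is $\mathrm{SPACE}(\exp_k(n^{O(1)}))$, so $0$-$\EXPSPACE$ is $\PSPACE$. The class $\TOWER$ is $\mathrm{TIME}(\exp_{n^{O(1)}}(1))$. Hardness refers to polynomial-time many-one reductions.

\section{A Normal Form Theorem}

Under lax semantics every $\TL(\ovee)$-formula is equivalent to a Boolean disjunction of LTL-formulae, and under strict semantics this fails \cite[Theorem~10 and Corollary~12]{KSV}. We show that the failure is always confined to boundedly many members of a multiteam.

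\begin{example}
A multiteam satisfies $\G(p\ovee q)$ iff all members satisfy $\G p$, or all satisfy $\G q$, or one member satisfies $\G(p\vee q)$ and all others satisfy $\G(p\wedge q)$.
\end{example}

For $\chi\in\TL(\ovee)$ let $\chi^\wedge$ be the LTL-formula obtained by replacing each $\ovee$ with $\wedge$. A member of a multiteam is \emph{$\chi$-exceptional} if it violates $\chi^\wedge$.

\begin{lemma}\label{lem:absorb}
If $S\models\chi$ and $R$ has no $\chi$-exceptional member, then $S\uplus R\models\chi$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. For LTL-formulae the claim is flatness. The cases $\wedge$, $\ovee$, $\X$ and $\G$ follow directly from the induction hypothesis. For $\chi_1\vee\chi_2$, split $R$ into members satisfying $\chi_1^\wedge$ and members satisfying $\chi_2^\wedge$, and add these parts to the two parts of $S$.

For $\chi_1\U\chi_2$, take a witness $f$ for $S$ and extend it to $R$ by classical witnesses for $\chi_1^\wedge\U\chi_2^\wedge$. Then $(S\uplus R)[f,\infty]$ consists of $S[f,\infty]$ and traces satisfying $\chi_2^\wedge$. Each intermediate multiteam consists of an intermediate multiteam for $S$ and traces satisfying $\chi_1^\wedge$. The induction hypothesis applies in both cases.
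\end{proof}

\begin{definition}
We define a set $\Res(\varphi)$ of \emph{resolutions} of $\varphi$ and a number $c(\varphi)$. For an LTL-formula $\alpha$, let $\Res(\alpha):=\{\alpha\}$ and $c(\alpha):=0$. For the remaining formulae let
\begin{align*}
\Res(\varphi\ovee\psi)&:=\Res(\varphi)\cup\Res(\psi), & c(\varphi\ovee\psi)&:=c(\varphi)+c(\psi),\\
\Res(\varphi\circ\psi)&:=\{\chi\circ\xi\}, & c(\varphi\circ\psi)&:=c(\varphi)+c(\psi),\\
\Res(\X\varphi)&:=\{\X\chi\}, & c(\X\varphi)&:=c(\varphi),\\
\Res(\G\varphi)&:=\{\G(\Clor A)\}, & c(\G\varphi)&:=c^+(\varphi),\\
\Res(\varphi\U\psi)&:=\{(\Clor A)\U\xi\}, & c(\varphi\U\psi)&:=c^+(\varphi)+c(\psi).
\end{align*}
Here $\circ\in\{\wedge,\vee\}$. Inside the braces, $\chi$ ranges over $\Res(\varphi)$, $\xi$ over $\Res(\psi)$, and $A$ over the non-empty subsets of $\Res(\varphi)$. By $\Clor A$ we mean the Boolean disjunction of the elements of $A$ in a fixed order. Finally, $c^+(\varphi):=0$ if $\varphi$ is an LTL-formula, and $c^+(\varphi):=|\Res(\varphi)|^2(c(\varphi)+1)$ otherwise.
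\end{definition}

Since all operators are monotone, every resolution of $\varphi$ entails $\varphi$.

\begin{theorem}\label{thm:nf}
Let $\varphi\in\TL(\ovee)$. A multiteam $T$ satisfies $\varphi$ iff there is $\chi\in\Res(\varphi)$ such that $T$ has at most $c(\varphi)$ $\chi$-exceptional members and these members together satisfy $\chi$.
\end{theorem}
\begin{proof}
The implication from right to left follows from Lemma~\ref{lem:absorb}. By downward closure, the converse follows from the next statement, which we prove by induction on $\varphi$.
\begin{quote}
$(*)$ If $T\models\varphi$, then there is $\chi\in\Res(\varphi)$ such that $T\models\chi$ and $T$ has at most $c(\varphi)$ $\chi$-exceptional members.
\end{quote}
The difficulty is that a left argument is evaluated on many multiteams, each with its own exceptional members. Given non-empty sets of traces $(P_i)_{i\in I}$, call a multiteam $(s_i)_{i\in I}$ with $s_i\in P_i$ a \emph{transversal}.

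\smallskip\noindent\emph{Claim.} Suppose that $(*)$ holds for $\varphi$ and that every transversal satisfies $\varphi$. Then there are a non-empty $A\subseteq\Res(\varphi)$ and a set $C\subseteq I$ with $|C|\le c^+(\varphi)$ such that every transversal satisfies $\Clor A$ and, for $i\notin C$, every trace in $P_i$ satisfies $(\Clor A)^\wedge$.

\smallskip
If $\varphi$ is an LTL-formula, take $A=\{\varphi\}$ and $C=\emptyset$. Otherwise put $\rho:=|\Res(\varphi)|$ and $c:=c(\varphi)$, and for $\chi\in\Res(\varphi)$ let
\[
V_\chi:=\{i\in I\mid\text{some trace in $P_i$ violates }\chi^\wedge\}.
\]
Start with $A=C=\emptyset$. As long as some resolution $\chi\notin A$ has $|V_\chi\setminus C|<\rho(c+1)$, add $\chi$ to $A$ and the elements of $V_\chi$ to $C$. When the process stops, $|C|\le\rho^2(c+1)$, and $V_\chi\subseteq C$ for all $\chi\in A$. For each $\chi\notin A$ the set $V_\chi\setminus C$ has at least $\rho(c+1)$ elements. We can therefore choose pairwise disjoint sets $W_\chi\subseteq V_\chi\setminus C$ of size $c+1$, one for each $\chi\notin A$.

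Let $S$ be any transversal. Form a transversal $S^*$ by replacing, for each $\chi\notin A$ and $i\in W_\chi$, the $i$th member of $S$ with a trace in $P_i$ that violates $\chi^\wedge$. Apply $(*)$ to $S^*$ to obtain a resolution $\chi$. As $S^*$ has at most $c$ $\chi$-exceptional members, $\chi\in A$. In particular $A\neq\emptyset$. The multiteams $S$ and $S^*$ agree on $C$, so the members of $S$ indexed by $C$ together satisfy $\chi$. No other member of $S$ is $\chi$-exceptional, since $V_\chi\subseteq C$. Thus $S\models\chi$ by Lemma~\ref{lem:absorb}, and the claim is proved.

\smallskip
We return to $(*)$. For LTL-formulae it is flatness, and the cases $\ovee$ and $\X$ are immediate. For $\varphi\wedge\psi$ apply the induction hypotheses to $T$, and for $\varphi\vee\psi$ apply them to the two parts of a witnessing split. A member that is exceptional for the combined resolution is exceptional in one of these two applications.

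Suppose $T=(t_i)_{i\in I}$ satisfies $\G\varphi$. Apply the claim with $P_i$ the set of all suffixes of $t_i$. Then $T\models\G(\Clor A)$, and all exceptional members have their index in $C$.

Suppose $T\models\varphi\U\psi$ with witness $f$. The induction hypothesis for $T[f,\infty]$ gives $\xi\in\Res(\psi)$. Apply the claim to the sets $P_i=\{t_i[m,\infty]\mid m<f(i)\}$, for those $i$ with $f(i)\ne0$. Their transversals are exactly the intermediate multiteams, so $f$ witnesses $T\models(\Clor A)\U\xi$. If $i\notin C$ and $t_i[f(i),\infty]\models\xi^\wedge$, then $t_i\models(\Clor A)^\wedge\U\xi^\wedge$. Hence at most $c^+(\varphi)+c(\psi)$ members are exceptional.
\end{proof}

\begin{lemma}\label{lem:size}
Let $\varphi$ have left depth at most $k$ and let $m:=\exp_k(8|\varphi|)$. Then $c(\varphi)\le m$, every resolution of $\varphi$ has size at most $m$, and the resolutions can be enumerated in space $m^{O(1)}$, with an exponent independent of $k$.
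\end{lemma}
\begin{proof}
Put $n:=|\varphi|$, $m_0:=n$ and $m_{j+1}:=2^{4m_j}$. By induction, $8m_j\le\exp_j(8n)$. We show that for a formula $\theta$ of size at most $n$ and left depth at most $j$, the three quantities $\log_2|\Res(\theta)|$, $\max_{\chi\in\Res(\theta)}|\chi|$ and $c(\theta)$ are at most $m_j$.

Cut the syntax tree of $\theta$ at its outermost left arguments that are not LTL-formulae. Each node that remains adds at most $1$ to each quantity. This settles $j=0$, where nothing is cut off. For $j>0$, a removed argument $\psi$ has left depth at most $j-1$. Writing $\mu=m_{j-1}$, it adds at most $2^\mu$, $2^\mu(\mu+1)$ and $2^{2\mu}(\mu+1)$ to the three quantities, respectively. Each total is therefore at most $n2^{3\mu}\le m_j$.

For the enumeration, compute bottom-up and store $\Res(\psi)$ for each removed argument $\psi$ of $\varphi$. By the bounds above, this takes space $m^{O(1)}$. Then run through all choices of a non-empty subset of each stored set and of a disjunct of each remaining $\ovee$.
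\end{proof}

\section{Computational Properties}

A \emph{Kripke structure} $K$ is a finite directed graph with an initial state, in which every state has a successor and is labelled with a set of propositions. The set $\Tr(K)$ consists of the label sequences of the infinite paths from the initial state. The \emph{model checking problem} asks, given $K$ and $\varphi$, whether $\Tr(K)\models\varphi$.

Let $K_0$ have three states labelled $\{\#\}$, $\{b\}$ and $\emptyset$, of which the first is initial, and all nine transitions.

\begin{theorem}\label{thm:main}
The following hold under strict asynchronous semantics.
\begin{enumerate}
\item For each $k\ge0$, model checking $\TL(\ovee)$-formulae of left depth at most $k$ is $k$-$\EXPSPACE$-complete.
\item The model checking problems of $\TL(\ovee)$ and $\TL(\dep)$ are $\TOWER$-complete.
\item The lower bounds in claim 1, for $k\geq 1$, and in claim 2 hold for the fixed structure $K_0$ and for formulae whose only non-LTL construct is $\dep(b)$, or equivalently $b\ovee\neg b$.
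\item For each fixed formula of either logic, model checking is in $\mathrm{NL}$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

The exceptional traces in Theorem~\ref{thm:nf} are few, but they may have very long descriptions. We evaluate formulae on them without storing them.

\begin{lemma}\label{lem:eval}
Given $K$, $\chi\in\TL(\ovee)$ and $m\in\mathbb N$, let $E$ be the set of $\chi$-exceptional members of $\Tr(K)$. Whether $|E|\le m$ and $E\models\chi$ can be decided in space polynomial in $|\chi|+m+\log|K|$.
\end{lemma}
\begin{proof}
An LTL-formula $\alpha$ has an equivalent B\"uchi automaton with $2^{O(|\alpha|)}$ states, which can be explored in space polynomial in $|\alpha|$ \cite{VW94}. Taking the product of $K$ with the automaton for $\neg\chi^\wedge$, we get a B\"uchi automaton $\mathcal A$ for $E$ with $N\le|K|\cdot2^{O(|\chi|)}$ states.

For $1\le s\le m+1$, let $\mathcal A_s$ run $s$ copies of $\mathcal A$ on $s$ traces and check that these are strictly increasing in the lexicographic order. Its states have $O(s\log N)$ bits, and it accepts some input iff $|E|\ge s$. Non-emptiness reduces to reachability, so by Savitch's theorem we can reject if $|E|>m$ and otherwise compute $s=|E|$, within the space bound. If $s=0$ we accept. Otherwise $\mathcal A_s$ accepts exactly one tuple $(t_1,\dots,t_s)$, which lists $E$. After adding a position counter, a non-emptiness test tells us whether a given proposition holds at position $\ell$ of $t_i$, where $\ell$ is written in binary.

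If a state of $\mathcal A$ is reachable, then at most $s$ traces are accepted from it. Following an accepting run on $t_i$, we see that $t_i$ has at most $D:=Ns$ distinct suffixes. So, from any position of $t_i$, every later suffix is first reached after fewer than $D$ steps. In the semantics we may therefore restrict $f$ to values below $D$. This is clear for $\G$. For $\U$, replace each value of a witness by the least one that yields the same suffix. The final multiteam is unchanged, and each new intermediate multiteam is contained in an old one.

Now evaluate $\chi$ on $E$ by recursion on the semantics, treating a negated LTL-formula one member at a time. Each multiteam that arises is described by a subset of $\{1,\dots,s\}$ and an offset of at most $|\chi|D$ for each of its elements. The recursion has depth at most $|\chi|$, and each call stores $O(s\log(|\chi|D))$ bits.
\end{proof}

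\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\varphi\in\TL(\ovee)$ have left depth at most $k$, and put $m:=\exp_k(8|\varphi|)$. Enumerate the resolutions of $\varphi$ and accept iff one of them passes the test of Lemma~\ref{lem:eval}. If $\Tr(K)\models\varphi$, we accept by Theorem~\ref{thm:nf} and Lemma~\ref{lem:size}. If we accept, then $\Tr(K)\models\varphi$ by Lemma~\ref{lem:absorb}. The space used is $(m+\log|K|)^{O(1)}$. This gives $k$-$\EXPSPACE$ for fixed $k$, and $\TOWER$ in general because the left depth is at most $|\varphi|$. Dependence atoms are eliminated by \eqref{eq:dep}, which preserves left depth and increases the size at most exponentially.

If $\varphi$ is fixed, the procedure runs in logarithmic space apart from the non-emptiness tests, which are in NL. Claim 4 follows since NL is closed under complement \cite{Imm88,Sze88}.
\end{proof}

\subsection{Encoding computations}

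The lower bounds rest on the following reduction.

\begin{proposition}\label{prop:red}
Fix a deterministic one-tape Turing machine $M$. Given an input $x$ and numbers $k\ge1$ and $n>|x|$, one can construct in time polynomial in $k+n$ a formula $\Phi$ of left depth at most $k$, whose only non-LTL construct is $\dep(b)$, with the following property. If $M$ on $x$ stays within the first $\exp_k(n)$ tape cells, then $\Tr(K_0)\models\Phi$ iff $M$ does not accept $x$.
\end{proposition}

Fix such $M$, $x$, $k$ and $n$, assume the space bound, and write $e_j:=\exp_j(n)$. As usual, configurations are strings of length $e_k$ over an alphabet $\Gamma$. A local rule $\delta\colon\Gamma^3\to\Gamma$ computes the $i$th symbol of the next configuration from the \emph{window} $(s_{i-1},s_i,s_{i+1})$ of the current one. Symbols beyond the two ends count as blanks, and halting configurations repeat.

\paragraph{Words.}
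We use a \emph{test} $(j,a)$ for each $1\le j<k$ and $a\in\{0,1\}$, and a test $(k,w)$ for each $w\in\Gamma^3$. The first component is the \emph{level} of the test. The \emph{colours} are the following:
\begin{itemize}
\item the \emph{main} colour, which has \emph{height} $k+2$;
\item for each test $\tau$ of level $j$, two \emph{ruler} colours $g_\tau,h_\tau$ of height $j+1$;
\item for each test $\tau$ of level $j$, the \emph{sentinel} colours $\sigma_{\tau,1},\dots,\sigma_{\tau,n+j-1}$, which have no height.
\end{itemize}
A \emph{node} has a colour, a level in $\{0,\dots,k+3\}$, and a label in $\{0,1\}\cup\Gamma^3$. List all colours, levels and labels as features $1,\dots,L$, with the label $1$ first. A node is coded by the letter $\{\#\}$ followed by $L$ letters, the $i$th being $\{b\}$ if the node has feature $i$ and $\emptyset$ otherwise. A \emph{word} is an infinite sequence of nodes of one colour. We identify it with its code, which belongs to $\Tr(K_0)$.

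The formula $\#\wedge\X^ib$ says that a node with feature $i$ starts at the current position. We write $\lambda_j$ for this formula when the feature is level $j$, and $\lambda_{>j}:=\bigvee_{\ell>j}\lambda_\ell$. A colour with feature number $i$ also denotes the formula $\F(\#\wedge\X^ib)$, which identifies the colour of a word from any of its positions. The operator $\Nx:=\X^{L+1}$ advances by one node.

For each sentinel colour, exactly two words are \emph{well formed}: those that forever repeat one node of level $0$, with label $0$ or with label $1$. We call them \emph{sentinels}. A word whose colour has height $r$ is \emph{well formed} if it meets the conditions below. In them, the \emph{value} $\val(u)$ of a node $u$ of level $1,\dots,k$ is the number whose binary digits, most significant first, are the labels of the children of $u$.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
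\item The word lists a finite ordered tree in preorder, followed by padding nodes of level $k+3$ and label $0$. The root has level $r$, the leaves have level $0$, and each child is one level below its parent.
\item In a main word, the nodes of level $k$ have labels in $\Gamma^3$. All other labels are bits. The root and its children have label $0$.
\item Each node of level $1$ has $n$ children. If it has a next sibling, the value of that sibling is its own value plus one, modulo $2^n$.
\item Let $u$ have level $\ell+1$, where $1\le\ell\le k$. The first child of $u$ has value $0$. A child of $u$ is the last one iff all its own children have label $1$.
\item In a main word, call the nodes of level $k+1$ \emph{rows}. The labels of the children of each row are the successive windows of a string over $\Gamma$. The string of the first row is the initial configuration on $x$, padded with blanks to length at least $n$. The string of some row contains an accepting state.
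\end{enumerate}
An LTL-formula $\wf$ of polynomial size defines the well-formed words within $\Tr(K_0)$; see Appendix~\ref{app}.

\paragraph{Faults.}
In a well-formed word, every node of level $1$ is called \emph{correct}. For $1\le\ell\le k$, a node of level $\ell+1$ is \emph{correct} if its children are correct and have the values $0,1,\dots,e_\ell-1$ in this order. A correct node of level $\ell\le k$ thus has $e_{\ell-1}$ children and a value below $e_\ell$. If $\ell\geq 2$, the value of a child is the address of the digit that this child carries.

With each test $\tau$ we associate two properties $\alpha_\tau,\beta_\tau$ of nodes of its level. They are LTL-definable (Appendix~\ref{app}).
\begin{itemize}
\item Let $\tau=(j,a)$ with $j<k$. Then $\alpha_\tau$ says that the current digit becomes $a$ when the value of the parent is incremented. That is, the label is $a$ and some later sibling has label $0$, or the label is $1-a$ and all later siblings have label $1$. The property $\beta_\tau$ says that the label is $1-a$.
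\item Let $\tau=(k,w)$. Then $\alpha_\tau$ says that the label is $w$, and $\beta_\tau$ says that the middle symbol of the label is not $\delta(w)$.
\end{itemize}
Let $\tau$ have level $j$. A \emph{subject} of $\tau$ is a well-formed word of height at least $j+2$. A \emph{$\tau$-fault} in a subject consists of a node $u$ of level $j+1$, its next sibling $u'$, and children $y$ of $u$ and $y'$ of $u'$ such that
\[
\val(y)=\val(y'),\qquad y\text{ satisfies }\alpha_\tau,\qquad y'\text{ satisfies }\beta_\tau .
\]
A well-formed main or ruler word is \emph{faultless} if it has no fault for any test of which it is a subject.

\begin{lemma}\label{lem:faults}
\begin{enumerate}[label=(\alph*)]
\item In a faultless word, all nodes of levels $1,\dots,k+1$ are correct.
\item A well-formed main or ruler word that is not faultless has a $\tau$-fault for some test $\tau$ such that all its nodes of the level of $\tau$ are correct.
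\item Each ruler colour has exactly one faultless word.
\item A faultless main word exists iff $M$ accepts $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Nodes of level $2$ are correct by (W3) and (W4). Let $1\le j<k$, and consider a well-formed word of height at least $j+2$ whose nodes of level $j+1$ are correct. It has no fault for the two tests of level $j$ iff $\val(u')\equiv\val(u)+1\pmod{e_{j+1}}$ for all consecutive siblings $u,u'$ of level $j+1$. By (W4), this holds iff all nodes of level $j+2$ are correct. Induction on $j$ gives (a). It also gives (b), by taking a fault of least level.

It follows that a well-formed ruler word is faultless iff its root is correct. The subtree below a correct node of level at most $k$ is determined by the value of that node, and every value in the appropriate range can be realised. The remaining labels and the padding are fixed by (W1) and (W2). This proves (c).

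Likewise, a well-formed main word is faultless iff its rows are correct and it has no fault of level $k$. For correct rows, the latter says that the string of each row but the first arises from the previous one by $\delta$. Together with (W5) this gives (d).
\end{proof}

Let $\Tools_\tau$ be the set consisting of the faultless words of colours $g_\tau$ and $h_\tau$ and of all sentinels of $\tau$.

\subsection{Detecting faults}

We build a formula that uses $\Tools_\tau$ to verify, for arbitrarily many subjects at once, that each of them has a $\tau$-fault. Fix $\tau$ and drop it from the subscripts of its colours. Let $\sub$ be the disjunction of the colours of its subjects.

In this subsection, each member of a multiteam under consideration is a suffix of a well-formed word that starts at the first letter of a node. We say that the member is \emph{at} this node. If the current labels are bits, then $\same:=\X\,\dep(b)$ says that they are all equal.

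\paragraph{Moving selected members.}
For a Boolean combination $\kappa$ of colours and LTL-formulae $\beta,\gamma$, let
\[
\Move(\kappa,\beta,\gamma;\varphi):=(\kappa\wedge\neg\beta)\U\big((\kappa\to\gamma)\wedge\varphi\big).
\]
By flatness, this says that $\varphi$ can be made true by advancing each member satisfying $\kappa$ to a position satisfying $\gamma$, no further than its first position satisfying $\beta$, while all other members stay where they are.

Starting from a node of level $j+1$, the first position satisfying $\X\lambda_{>j}$ is the last letter of its subtree. So, if the members satisfying $\kappa$ are at nodes of level $j+1$, then
\[
\langle\kappa,j,\gamma\rangle\varphi:=\Move(\kappa,\X\lambda_{>j},\lambda_j\wedge\gamma;\varphi)
\]
lets each of them choose a child that satisfies $\gamma$. We omit $\gamma$ when it is $\top$. For a single ruler colour $\kappa$ we also define
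\[
[\kappa,j]\varphi:=\big((\kappa\to\lambda_j)\hook\varphi\big)\U\big((\kappa\wedge\X\lambda_{>j})\vee(\neg\kappa\wedge\neg\#)\big).
\]
This is our only construction that increases left depth.

\begin{lemma}\label{lem:box}
Suppose that exactly one member of $T$ has colour $\kappa$, and that it is at a node $u$ of level $j+1$. Then $T\models[\kappa,j]\varphi$ iff $\varphi$ holds whenever this member is moved to a child of $u$ and the others stay where they are.
\end{lemma}
\begin{proof}
The right argument of the until is flat. The pointwise least $f$ that makes it true moves the distinguished member to the last letter of the subtree of $u$, and every other member by one letter. This $f$ is nowhere zero, so larger functions only add intermediate multiteams, and it suffices to consider $f$.

In an intermediate multiteam the other members have not moved, and the distinguished member is at any position of the subtree but the last. If a child of $u$ starts there, the left argument requires $\varphi$ of the whole multiteam. Otherwise it requires $\varphi$ of the other members alone. As $u$ has a child, the second requirement follows from the first by downward closure.
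\end{proof}

\paragraph{Equality.}
For indices up to the level of $\tau$, define
\[
\Eq_1:=\bigwedge_{i=1}^n\Nx^i\same,\qquad
\Eq_{j+1}:=[h,j]\,\langle\neg h,j\rangle\,(\same\wedge\Eq_j).
\]

\begin{lemma}\label{lem:eq}
Suppose that all members of $T$ are at correct nodes of level $j$ and that exactly one has colour $h$. Then $T\models\Eq_j$ iff all these nodes have the same value.
\end{lemma}
\begin{proof}
The children of a node of level $1$ are the next $n$ nodes, which settles $\Eq_1$. By Lemma~\ref{lem:box} and induction, $\Eq_{j+1}$ says that for every child $z$ of the node of colour $h$, each other current node has a child with the same label and the same value as $z$. This means that all current values agree in every digit.
\end{proof}

\paragraph{Inequality.}
Different subjects may differ from a ruler in different digits. We therefore have to split the multiteam according to a bit of the ruler, although the ruler can enter only one of the two parts. The sentinels carry this bit to the other part.

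An \emph{$i$-team} consists of exactly one member of colour $g$, the two sentinels of each of the colours $\sigma_1,\dots,\sigma_i$, and any number of members coming from subjects, which we also call subjects. Let
\[
D_i(\varphi):=\big((\sub\vee\sigma_i)\wedge\same\big)\vee\Big(\big((\sub\vee g\vee\sigma_i)\hook\same\big)\wedge(\neg\sigma_i\hook\varphi)\Big).
\]

\begin{lemma}\label{lem:filter}
Let $T$ be an $i$-team, $i\geq1$, whose current labels are bits. Let $a$ be the current label of its member of colour $g$. Then $T\models D_i(\varphi)$ iff $\varphi$ holds in the $(i-1)$-team obtained by deleting both sentinels of colour $\sigma_i$ and all subjects with current label $1-a$.
\end{lemma}
\begin{proof}
In a split witnessing the main disjunction, the member of colour $g$ and the sentinels of colours $\sigma_1,\dots,\sigma_{i-1}$ are on the right. Hence every subject and every $\sigma_i$-sentinel on the right has label $a$. So the $\sigma_i$-sentinel with label $1-a$ is on the left, and all members on the left have label $1-a$. The left part therefore consists exactly of this sentinel and the subjects with label $1-a$. Conversely, this split meets all requirements except possibly $\neg\sigma_i\hook\varphi$, which is the stated condition.
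\end{proof}

Put $\theta_0:=\neg\sub$ and $\theta_i:=\Nx D_i(\theta_{i-1})$ for $1\le i\le n$. For indices up to the level of $\tau$, define
\[
\Ne_1:=\theta_n,\qquad \Ne_{j+1}:=\langle\sub,j\rangle\,[g,j]\,D_{n+j}(\Ne_j).
\]

\begin{lemma}\label{lem:ne}
Let $T$ be an $(n+j-1)$-team whose members, apart from the sentinels, are at correct nodes of level $j$. Then $T\models\Ne_j$ iff the current value of every subject differs from that of the member of colour $g$.
\end{lemma}
\begin{proof}
The formula $\theta_n$ visits the $n$ children of the current nodes in turn. The sentinels are unaffected by $\Nx$. By Lemma~\ref{lem:filter}, a subject is deleted at the first digit in which it differs from the member of colour $g$. At the end $\theta_0$ demands that no subject is left. This proves the claim for $\Ne_1$.

By Lemmas~\ref{lem:box} and \ref{lem:filter} and induction, $\Ne_{j+1}$ says that each subject can choose a child $y$ such that every child $z$ of the node of colour $g$ with the same label as $y$ has $\val(z)\neq\val(y)$. Exactly one child $z$ has $\val(z)=\val(y)$. So the condition on $y$ is that the two current values differ in the digit with address $\val(y)$.
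\end{proof}

\paragraph{The formula for a test.}
Let $j$ now be the level of $\tau$, and define
\begin{align*}
\Theta&:=(\neg h\wedge\Ne_j)\vee\Big((\sub\vee h)\wedge\Move\big(\sub,\lambda_{>j},\lambda_{j+1};\langle\sub,j,\beta_\tau\rangle\Eq_j\big)\Big),\\
\Psi_\tau&:=\Move\Big(\sub,\bot,\lambda_j\wedge\alpha_\tau;\ [g,j]\,\langle h,j\rangle\big(((g\vee h)\hook\Eq_j)\wedge\Theta\big)\Big).
\end{align*}

\begin{lemma}\label{lem:test}
Let $R$ be any set of subjects of $\tau$ in which all nodes of level $j$ are correct. Then $\Tools_\tau\uplus R\models\Psi_\tau$ iff every word in $R$ has a $\tau$-fault.
\end{lemma}
\begin{proof}
The outer move places each $t\in R$ at a node $y_t$ of level $j$ that satisfies $\alpha_\tau$. The two rulers remain at their roots, which are correct nodes of level $j+1$. By Lemma~\ref{lem:box}, $[g,j]$ ranges over all $v<e_j$, placing the ruler of colour $g$ at its child with value $v$. By Lemma~\ref{lem:eq}, the conjunct $(g\vee h)\hook\Eq_j$ holds iff $\langle h,j\rangle$ places the other ruler at its child with the same value $v$.

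In the split of $\Theta$, the ruler of colour $g$ and the sentinels must go to the left, and the ruler of colour $h$ to the right. A subject may go to either side. By Lemma~\ref{lem:ne}, the left disjunct holds iff each subject $t$ sent there satisfies
\begin{enumerate}[label=(\roman*)]
\item $\val(y_t)\ne v$.
\end{enumerate}
On the right, $\Move$ must take $t$ to the first node of level above $j$ after $y_t$, and this node must have level $j+1$. Such a node is precisely a next sibling of the parent of $y_t$. By Lemma~\ref{lem:eq}, the right disjunct thus holds iff each subject $t$ sent there satisfies
\begin{enumerate}[label=(\roman*),start=2]
\item the parent of $y_t$ has a next sibling, which has a child with value $v$ that satisfies $\beta_\tau$.
\end{enumerate}
So $\Psi_\tau$ holds iff the nodes $y_t$ can be chosen so that each $t$ satisfies (i) or (ii) for each $v<e_j$. This amounts to (ii) for $v=\val(y_t)$, which describes a $\tau$-fault of $t$.
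\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Let $\mathit{dom}_\tau$ be the disjunction of the colours of the words in $\Tools_\tau$ and of the subjects of $\tau$. Define
\[
\Phi:=\neg\wf\vee\bigvee_\tau(\mathit{dom}_\tau\wedge\Psi_\tau).
\]
The formulae $\Eq_j$ and $\Ne_j$ have left depth $j-1$. So $\Psi_\tau$ has left depth $j$ for a test of level $j$, and $\Phi$ has left depth $k$. There are $O(k)$ tests and $O(k(n+k))$ features, and each abbreviation above contains its argument $\varphi$ only once. Hence $\Phi$ can be constructed in polynomial time.

Suppose that $M$ does not accept $x$. Assign the traces that are not well-formed words to $\neg\wf$, and assign $\Tools_\tau$ to the disjunct of $\tau$. By Lemma~\ref{lem:faults}(c) and (d), every remaining trace is a well-formed main or ruler word that is not faultless. Assign it to a test provided by Lemma~\ref{lem:faults}(b). By Lemma~\ref{lem:test}, this split witnesses $\Tr(K_0)\models\Phi$.

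Conversely, take a split witnessing $\Tr(K_0)\models\Phi$, and let $T_\tau$ be the part assigned to $\tau$. Every well-formed word lies in some $T_\tau$. We observe:
\begin{quote}
$(\dagger)$ If $\Tools_\tau\subseteq T_\tau$, then $T_\tau$ contains no faultless subject of $\tau$.
\end{quote}
Indeed, for such a subject $t$, downward closure would give $\Tools_\tau\uplus\{t\}\models\Psi_\tau$. Then $t$ would have a $\tau$-fault by Lemmas~\ref{lem:faults}(a) and \ref{lem:test}.

We show $\Tools_\tau\subseteq T_\tau$ by induction on the level $j$ of $\tau$. The sentinels of $\tau$ are in $T_\tau$, since no other test admits their colours. A faultless ruler of $\tau$ has height $j+1$. If it were outside $T_\tau$, it would lie in $T_{\tau'}$ as a subject of a test $\tau'$ of level less than $j$. This contradicts $(\dagger)$ and the induction hypothesis.

A faultless main word would be a subject of every test, so by $(\dagger)$ it could lie in no $T_\tau$. Hence there is none, and $M$ does not accept $x$ by Lemma~\ref{lem:faults}(d).
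\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For $k=0$, hardness is inherited from LTL model checking, which is $\PSPACE$-complete \cite{SC85}. For a language in $k$-$\EXPSPACE$ with $k\ge1$, let $M$ decide its complement in space $\exp_k(q(|x|))$, where $q$ is a polynomial. Apply Proposition~\ref{prop:red} with $n=q(|x|)+|x|+1$. For a language in $\TOWER$, let $M$ decide its complement in time $\exp_{q(|x|)}(1)$, and apply the proposition with $k=q(|x|)+1$ and $n=|x|+1$.
\end{proof}

\section{Connections to Other Atoms}

A family $B$ of subsets of $\{0,1\}^a$ determines a \emph{generalised atom} $[\alpha_1,\dots,\alpha_a]_B$ with LTL-formulae as arguments \cite{KSV}. It holds in $T$ if the set of tuples of truth values that $(\alpha_1,\dots,\alpha_a)$ takes on the members of $T$ belongs to $B$. We consider satisfiable downward closed atoms, meaning that $B$ is non-empty and closed under subsets. Such an atom is \emph{flat} if $B$ is the power set of $\bigcup B$. For a set $\mathcal B$ of these atoms, $\TL(\mathcal B)$ extends LTL by them, and left depth is defined as for dependence atoms. This logic is again downward closed. We show that a single non-flat atom already causes the full complexity.

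\begin{theorem}\label{thm:atoms}
Let $\mathcal B$ be a finite set of satisfiable downward closed generalised atoms, and consider model checking for $\TL(\mathcal B)$ under strict asynchronous semantics. If all atoms in $\mathcal B$ are flat, the problem is $\PSPACE$-complete. Otherwise it is $\TOWER$-complete, and for each $k\ge0$ its restriction to left depth at most $k$ is $k$-$\EXPSPACE$-complete.
\end{theorem}
\begin{proof}
We have $[\bar\alpha]_B\equiv\Clor\{\bigvee_{r\in R}\bar\alpha^r\mid R\in B\}$, and for a flat atom the single disjunct with $R=\bigcup B$ suffices. As $\mathcal B$ is fixed, these translations are linear. This gives all upper bounds, and $\PSPACE$-hardness comes from LTL.

Let $B$ be non-flat. Choose a minimal subset $R=\{r_0,\dots,r_m\}$ of $\bigcup B$ that is not in $B$. Then $m\ge1$. We simulate $\dep(b)$ in the formula $\Phi$ of Proposition~\ref{prop:red} by letting the two bits stand for $r_0$ and $r_1$, and supplying $r_2,\dots,r_m$ through additional traces.

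For each occurrence $o$ of $\dep(b)$ and each $2\le i\le m$, attach to the initial state of $K_0$ a path of $|\Phi|+2$ new states that ends in a self-loop. It generates one new trace, the $i$th \emph{escort} of $o$. Label the new states with fresh propositions naming the escort and the distance from the initial state. Looking one step ahead, LTL-formulae can then recognise each escort from any of its positions, and for $d\le|\Phi|$ an LTL-formula $\mathit{at}_d$ says that an escort is at position $d$. Let $z$ recognise all escorts.

For an occurrence $\psi$ of a subformula of $\Phi$, let $d(\psi)$ be the number of operators $\X$ above it. Let $z_\psi$ recognise the escorts of the atoms inside $\psi$, and let $Z_\psi$ be the multiteam of these escorts, each advanced by $d(\psi)$. We define $\psi'$ so that, for each multiteam $T$ of suffixes of traces of $K_0$,
\begin{equation}\label{eq:escort}
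T\uplus Z_\psi\models\psi'\quad\text{iff}\quad T\models\psi .
\end{equation}
LTL-formulae are left unchanged. An occurrence of $\dep(b)$ becomes $[\bar\gamma]_B$, where $\bar\gamma$ takes the value $r_i$ on the $i$th escort of this occurrence, and takes the value $r_1$ or $r_0$ on a non-escort according to whether $b$ holds. The resulting set of values is $R$ if both bits occur in $T$, and is a proper subset of $R$ otherwise. This gives \eqref{eq:escort}.

In $\Phi$, the operator $\G$ occurs only inside LTL-formulae. Write $\psi^\circ:=(z\to z_\psi)\hook\psi'$, which discards the escorts that do not belong to $\psi$. With $d$ the value of $d(\cdot)$ at the formula being translated, the remaining cases are
\begin{align*}
(\psi_1\wedge\psi_2)'&:=\psi_1^\circ\wedge\psi_2^\circ,\qquad\qquad(\X\psi_1)':=\X\psi_1',\\
(\psi_1\vee\psi_2)'&:=(\neg z_{\psi_2}\wedge\psi_1')\vee(\neg z_{\psi_1}\wedge\psi_2'),\\
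(\psi_1\U\psi_2)'&:=\psi_1'\U\big(\psi_2^\circ\wedge(z_{\psi_1}\to\mathit{at}_{d+1})\wedge(z_{\psi_2}\to\mathit{at}_d)\big).
\end{align*}
In the first three cases each translated subformula receives exactly its own escorts. In the last case, a witness must advance the escorts of $\psi_1$ by one step and leave those of $\psi_2$ in place. The intermediate multiteams are then exactly the multiteams $S\uplus Z_{\psi_1}$ with $S$ intermediate for $T$, and $\psi_2'$ is evaluated on $T[f,\infty]\uplus Z_{\psi_2}$. So \eqref{eq:escort} follows by induction.

The extended structure therefore satisfies $\Phi'$ iff $K_0$ satisfies $\Phi$. The translation takes polynomial time and preserves left depth, which gives the remaining lower bounds.
\end{proof}

\section{Conclusion}

Under strict semantics, model checking asynchronous $\TL(\ovee)$ is decidable, and each level of left depth costs exactly one exponential. The left-flat fragment is the bottom of this hierarchy. Theorem~\ref{thm:nf} also locates the source of the cost. If every trace of a multiteam occurs infinitely often, then a bounded set of exceptional members must be empty. The sets $A$ in a resolution can then be shrunk to singletons, and we are left with the disjuncts of the lax normal form of \cite{KSV}. The additional complexity thus comes from traces that occur only finitely often, such as our rulers. Some questions remain open:
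\begin{itemize}
\item Our reduction uses until to move selected members. Does the non-elementary lower bound survive when the only temporal operators are $\X$, $\F$ and $\G$?
\item Is model checking elementary when the number of occurrences of $\ovee$ is bounded?
\item For dependence atoms of unbounded arity and left depth at most $k$, our proofs give $k$-$\EXPSPACE$-hardness and membership in $(k+1)$-$\EXPSPACE$. What is the exact complexity?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{HyperLTL}
M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez.
Temporal logics for hyperproperties. In \emph{POST 2014}, pages 265--284, 2014.

\bibitem{CS10}
M.~R. Clarkson and F.~B. Schneider.
Hyperproperties. \emph{Journal of Computer Security}, 18(6):1157--1210, 2010.

\bibitem{FRS15}
B.~Finkbeiner, M.~N. Rabe, and C.~S\'anchez.
Algorithms for model checking HyperLTL and HyperCTL$^*$. In \emph{CAV 2015}, pages 30--48, 2015.

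\bibitem{GMOV22}
J.~O. Gutsfeld, A.~Meier, C.~Ohrem, and J.~Virtema.
Temporal team semantics revisited. In \emph{LICS 2022}, pages 44:1--44:13, 2022.

\bibitem{Imm88}
N.~Immerman.
Nondeterministic space is closed under complementation. \emph{SIAM Journal on Computing}, 17(5):935--938, 1988.

\bibitem{KSV}
J.~Kontinen, M.~Sandstr\"om, and J.~Virtema.
Set semantics for asynchronous TeamLTL: Expressivity and complexity. arXiv:2304.10915, April 2023 (we use the numbering of this version). Also in \emph{MFCS 2023}, pages 60:1--60:14, and \emph{Information and Computation}, 304:105299, 2025.

\bibitem{KSV24}
J.~Kontinen, M.~Sandstr\"om, and J.~Virtema.
A remark on the expressivity of asynchronous TeamLTL and HyperLTL. arXiv:2406.04833, 2024.

\bibitem{KMVZ18}
A.~Krebs, A.~Meier, J.~Virtema, and M.~Zimmermann.
Team semantics for the specification and verification of hyperproperties. In \emph{MFCS 2018}, pages 10:1--10:16, 2018. Full version: arXiv:1709.08510.

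\bibitem{Luck19}
M.~L\"uck.
Canonical models and the complexity of modal team logic. \emph{Logical Methods in Computer Science}, 15(2), 2019. arXiv:1709.05253.

\bibitem{Luck20}
M.~L\"uck.
On the complexity of linear temporal logic with team semantics. \emph{Theoretical Computer Science}, 2020. arXiv:2004.12682.

\bibitem{Pnueli}
A.~Pnueli.
The temporal logic of programs. In \emph{FOCS 1977}, pages 46--57, 1977.

\bibitem{SC85}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics. \emph{Journal of the ACM}, 32(3):733--749, 1985.

\bibitem{SVW87}
A.~P. Sistla, M.~Y. Vardi, and P.~Wolper.
The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49:217--237, 1987.

\bibitem{Stockmeyer}
L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

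\bibitem{Sze88}
R.~Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26(3):279--284, 1988.

\bibitem{VW94}
M.~Y. Vardi and P.~Wolper.
Reasoning about infinite computations. \emph{Information and Computation}, 115(1):1--37, 1994.

\bibitem{VHFKY21}
J.~Virtema, J.~Hofmann, B.~Finkbeiner, J.~Kontinen, and F.~Yang.
Linear-time temporal logic with team semantics: Expressivity and complexity. In \emph{FSTTCS 2021}, pages 52:1--52:17, 2021.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

We give the LTL-formulae used in the reduction. All of them are read classically, on a single trace of $K_0$. Let $\lab_a$ say that a node with label $a$ starts at the current position.

A trace codes a word iff it satisfies $\G(\#\to(\Nx\#\wedge\bigwedge_{i=1}^L\X^i\neg\#))$, each block of $L+1$ letters has exactly one colour, one level and one label, and adjacent blocks have the same colour. The last two conditions are invariants built from $\X$ and Boolean connectives. The same is true of the condition of being a sentinel.

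At a node of level $\ell$ in a preorder listing, we use the following formulae:
\begin{align*}
\mathit{sib}_\ell(\gamma)&:=\X\big(\neg\lambda_{>\ell-1}\U(\lambda_\ell\wedge\gamma)\big)&&\text{the next sibling exists and satisfies $\gamma$,}\\
\mathit{last}_\ell&:=\neg\mathit{sib}_\ell(\top)&&\text{there is no next sibling,}\\
\mathit{later}_\ell(\gamma)&:=\X\big((\lambda_\ell\to\gamma)\U\lambda_{>\ell}\big)&&\text{all later siblings satisfy $\gamma$,}\\
\mathit{all}_\ell(\gamma)&:=\X\big((\lambda_{\ell-1}\to\gamma)\U\lambda_{>\ell-1}\big)&&\text{all children satisfy $\gamma$.}
\end{align*}
The first child is reached by $\Nx$. The properties $\alpha_\tau$ and $\beta_\tau$ are Boolean combinations of label formulae and $\mathit{later}_j(\lab_1)$.

For a colour of height $r$, condition (W1) is expressed by
\[
\lambda_r\wedge\X\G(\lambda_{>r-1}\to\lambda_{k+3})\wedge\F\lambda_{k+3}\wedge\G\big(\lambda_{k+3}\to(\lab_0\wedge\Nx\lambda_{k+3})\big)\wedge\bigwedge_{\ell=1}^r\G(\lambda_\ell\to\Nx\lambda_{\ell-1}).
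\]
Condition (W2) only restricts the label of a node in terms of its level. For (W3) we require at each node of level $1$ that $\bigwedge_{i=1}^n\Nx^i\lambda_0\wedge\Nx^{n+1}\lambda_{>0}$ and
\[
\Nx^{n+1}\lambda_1\to\bigwedge_{i=1}^n\Big(\Nx^{n+1+i}\lab_0\leftrightarrow\big(\Nx^i\lab_1\leftrightarrow\bigwedge_{i<i'\le n}\Nx^{i'}\lab_1\big)\Big).
\]
Condition (W4) is the conjunction, over $1\le\ell\le\min(k,r-1)$, of
\[
\G\big(\lambda_{\ell+1}\to\Nx\,\mathit{all}_\ell(\lab_0)\big)\wedge\G\big(\lambda_\ell\to(\mathit{last}_\ell\leftrightarrow\mathit{all}_\ell(\lab_1))\big).
\]
For (W5), we state with $\mathit{sib}_k$ that consecutive windows overlap properly. With $\Nx$ and $\mathit{last}_k$ we state that the first window of a row starts with a blank and that the last one ends with a blank. The first child of the first row is reached from the root by $\Nx^2$. From there, $n-1$ nested applications of $\mathit{sib}_k$ fix the first $n$ symbols, and $\mathit{later}_k$ makes the remaining ones blank. An $\F$-formula demands an accepting state.

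The formula $\wf$ combines these conditions by a case distinction on the colour, and has size polynomial in $k+n$. Apart from the nested applications of $\mathit{sib}_k$, every formula that we negate has bounded nesting depth of $\U$, $\G$ and $\leftrightarrow$. Moreover, $\neg\mathit{sib}_k(\gamma)\equiv\mathit{last}_k\vee\mathit{sib}_k(\neg\gamma)$. Hence all negations in our reductions can be pushed to the propositions with polynomial growth.

\end{document}
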